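# On the Effective Horizon of Ergodic Average Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an ergodic average reward Markov decision process (MDP) is, as a function of the policy, identical to a discounted MDP whose horizon has a dimension-free bound. Let $\tau$ be a uniform mixing constant, and let $\alpha=\sum_s\min_\pi d^\pi(s)$ be the mass shared by all stationary distributions. We construct a discounted MDP with the same states, actions and rewards, and with horizon at most $110\,\tau/\alpha$. For every policy, its occupancy measure, normalized return and advantage function equal their average reward counterparts. No such construction has horizon below $1/\alpha$, and the order $\tau/\alpha$ cannot be improved in general. In the complexity constants of Kumar et al. (2024), the worst-case horizon is $\Theta(C_mC_{PL})$. Earlier exact reductions need a one-step minorization, or pay the hitting time of a single state, which can grow linearly with the number of states. As consequences, we obtain convergence rates for policy gradient, natural policy gradient and policy iteration in which $\tau/\alpha$ plays the role of the horizon.

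## 1 Introduction

Average reward MDPs are usually compared with discounted MDPs by keeping the transition kernel and sending the discount factor $\gamma$ to one. Discounted guarantees grow with the horizon $1/(1-\gamma)$, so they become vacuous in this limit. For this reason, Kumar et al. (2024) analyzed projected policy gradient directly. For step size $1/L_2^\Pi$, where $L_2^\Pi$ is a smoothness constant, they obtained

$$\rho^*-\rho^{\pi_k}=O\!\left(\frac{|\mathcal S|\,L_2^\Pi\,C_{PL}^2}{k}\right).$$

Their analysis replaces the resolvent $(I-\gamma \mathbb P^\pi)^{-1}$ by $(I-\Phi \mathbb P^\pi)^{-1}$, where $\Phi$ projects out the constants. The largest norm $C_m$ of this matrix, together with the mismatch coefficient $C_{PL}$, takes over the work of the discount factor.

We ask whether these constants conceal an actual discount factor. If the kernel may be changed, is $\pi\mapsto\rho^\pi$ exactly a discounted objective, with a horizon controlled by $C_m$ and $C_{PL}$ alone? We show that it is, and that their product is the right order.

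### 1.1 Related Work

With the kernel fixed, a horizon of order $t_{\rm mix}/\epsilon$ approximates the average reward within $\epsilon$ (Jin and Sidford, 2021). A large enough discount factor recovers an optimal policy exactly, but the threshold depends on reward gaps or bit sizes (Grand-Clément and Petrik, 2023; Boone, 2023).

Ross (1968) and Gubenko and Štatland (1975) give an exact reduction with horizon $1/\beta$ under a one-step minorization $\mathbb P(\cdot|s,a)\ge\beta\nu$. The closest results to ours are those of Akian and Gaubert (2013) and Feinberg and Huang (2019). They rescale the rewards and obtain a horizon equal to the largest expected hitting time of one chosen state $z$. This is at least $1/\min_\pi d^\pi(z)$, so it is large whenever the stationary distributions are spread out, however fast the chains mix.

Transformations that lower a discount factor go back to Porteus (1975). In linear complementarity theory, linear programs over combinatorial products of simplices are known to correspond to discounted MDPs, and Morris (2012) gives a canonical form and a linear program for the best discount factor; see Klaus (2014, Section 3). Lemmas 1 and 2 below adapt these ideas. We do not claim as new that some discounted model exists, or that the best one can be computed. Our result is the dimension-free estimate of its horizon. For a single Markov chain, the main inequality (Lemma 6) reduces to known comparisons for the forget time (Aldous et al., 1997; Lovász and Winkler, 1998).

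Fast rates for average reward policy optimization have been proved by Murthy and Srikant (2023), Lee and Ryu (2026), and Arda and Eryilmaz (2026). These rates are governed by mismatch coefficients, which a single rarely visited state can make large. Our rates come from the discounted arguments of Agarwal et al. (2021), Xiao (2022), Johnson et al. (2023) and Liu et al. (2023), which the reduction makes available.

### 1.2 Contributions

- **Dimension-Free Exact Reduction:** Every ergodic MDP has a discounted representation with horizon at most $110\,\tau/\alpha$. The horizon of our construction never exceeds that of the two earlier reductions, and it can be smaller by a factor of order $|\mathcal S|$.
- **Matching Lower Bounds:** Every representation has horizon at least $1/\alpha$. For MDPs with bounded mixing time, this determines the best horizon up to a constant factor. A four-state family shows that the product $\tau/\alpha$ is necessary in general.
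- **Convergence Bounds:** We obtain rates for projected and natural policy gradient at every constant step size. We also obtain strongly polynomial bounds for policy iteration and strategy iteration when $\tau/\alpha$ is bounded.
- **Extension to Discounted Reward MDPs:** For an ergodic kernel, the horizon $1/(1-\gamma)$ can be exchanged for one that stays bounded as $\gamma\to1$.

## 2 Preliminaries

### 2.1 Average Reward MDP Formulation

The state space $\mathcal S$ and action space $\mathcal A$ are finite, with $|\mathcal S|\ge2$. Rewards $r(s,a)$ lie in $[0,1]$, and $\Pi$ is the set of stationary randomized policies.

We view the kernel $\mathbb P$ as a matrix with rows indexed by $(s,a)$ and columns indexed by states. For any matrix or vector $X$ with such rows, $X^\pi$ has rows $\sum_a\pi(a|s)X(s,a)$. Let $E(s,a;z)=\mathbf 1\{s=z\}$, so that $E^\pi=I$. We write $e_z$ for a coordinate vector and $\mathrm{sp}(g)=\max g-\min g$.

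**Assumption 1.** The matrix $\mathbb P^\pi$ is irreducible for every $\pi\in\Pi$.

This is the assumption of Kumar et al. (2024) without aperiodicity. Each policy has a stationary distribution $d^\pi>0$ and average reward $\rho^\pi=(d^\pi)^\top r^\pi$. Let $\pi^*$ be optimal, with average reward $\rho^*$.

With $\Phi=I-\mathbf 1\mathbf 1^\top/|\mathcal S|$, the projected value function is $v_\phi^\pi=(I-\Phi\mathbb P^\pi)^{-1}\Phi r^\pi$. The advantage function is

$$A^\pi=r-\rho^\pi\mathbf 1-(E-\mathbb P)v^\pi_\phi .$$

It satisfies $(A^\pi)^\pi=0$ and the performance difference identity

$$\rho^{\pi'}-\rho^\pi=(d^{\pi'})^\top (A^\pi)^{\pi'}.\tag{1}$$

We measure mixing by the smallest constant $\tau$ such that

$$\mathrm{sp}(g)\le\tau\,\mathrm{sp}(g-\mathbb P^\pi g)\qquad\forall g\in\mathbb R^{\mathcal S},\ \pi\in\Pi.\tag{2}$$

Put $\underline d(s)=\min_\pi d^\pi(s)$ and $d_{\min}=\min_s\underline d(s)$. Table 1 lists the constants we use. Its relations are verified in Appendix B.1.

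**Table 1: Constants governing the horizon**

| | Definition | Range | Remark |
|---|---|---|---|
| $C_m$ | $\max_\pi\lVert(I-\Phi\mathbb P^\pi)^{-1}\rVert_\infty$ | $[1,\infty)$ | From Kumar et al. |
| $C_{PL}$ | $\max_{\pi,s}d^{\pi^*}(s)/d^\pi(s)$ | $[1,\infty)$ | From Kumar et al. |
| $\tau$ | Equation (2) | $[\frac12,\min(C_m,2t_{\rm mix})]$ | Mixing constant |
| $\alpha$ | $\sum_s\underline d(s)$ | $[1/C_{PL},1]$ | Shared stationary mass |

### 2.2 Relationship to discounted reward MDPs

A **discounted representation** of $\mathbb P$ consists of a kernel $\widetilde{\mathbb P}$ on the same states and actions, a discount factor $\gamma\in[0,1)$ and an initial distribution $\mu$, such that

$$(d^\pi)^\top=(1-\gamma)\,\mu^\top(I-\gamma\widetilde{\mathbb P}^\pi)^{-1}\qquad\forall\pi\in\Pi.\tag{3}$$

Its horizon is $1/(1-\gamma)$, and $H^*$ denotes the infimum of the possible horizons. Its value and advantage functions are

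$$\widetilde V^\pi=(I-\gamma\widetilde{\mathbb P}^\pi)^{-1}r^\pi,\qquad \widetilde A^\pi=r-(E-\gamma\widetilde{\mathbb P})\widetilde V^\pi.$$

Condition (3) says exactly that $\rho^\pi=(1-\gamma)\mu^\top\widetilde V^\pi$ for every policy and every reward. Our lower bounds concern this notion. They make no claim about reductions that also alter the rewards.

## 3 Main Results

**Theorem 1.** *Under Assumption 1, the following hold.*

**(a)** *The best horizon satisfies*

$$\frac1\alpha\;\le\;H^*\;\le\;\frac{110\,\tau}{\alpha}\;\le\;110\,C_mC_{PL}.$$

**(b)** *For every $H\ge H^*$, there are a representation with horizon $H$ and $\mu>0$, and a matrix $\Lambda$, such that for every reward and policy,*

$$\widetilde V^\pi=\Lambda v^\pi_\phi+H\rho^\pi\mathbf 1,\qquad \widetilde A^\pi=A^\pi .$$

**(c)** *For every $\theta\in(0,1]$ and $\beta\in(0,\frac12]$, there is a positive kernel with four states and three actions such that, for every reward,*

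$$\frac1\theta\le\tau\le C_m\le\frac4\theta,\qquad \frac1\beta\le\frac1\alpha\le C_{PL}\le\frac2\beta,\qquad H^*\ge\frac{C_mC_{PL}}{16}.$$

The bounds $1/\alpha\le H^*\le110\,\tau/\alpha$ also hold for unichain MDPs (Appendix B.5). Thus a unichain MDP has a discounted representation exactly when $\alpha>0$. Complete proofs are in the appendices.

### 3.1 Key Ideas and Proof outline

We study $|\mathcal S|$ auxiliary control problems, one for each state $z$, in which the controller tries to avoid $z$. Their advantage functions, placed side by side, form the new kernel after a rescaling. The horizon is controlled by the sum of their value functions. The main work is to bound this sum without losing a factor $|\mathcal S|$.

#### 3.1.1 Construction of the discounted MDP

Let

$$K_z(s)=\max_\pi\mathbb E^\pi_s\big[\min\{j\ge1:s_j=z\}\big].$$

Let $k_z$ agree with $K_z$ except that $k_z(z)=0$. Define

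$$h_z(s)=\underline d(z)\big(\max k_z-k_z(s)\big),\qquad h=\sum_z h_z,\qquad \bar h=\max_s h(s).$$

Each $h_z$ has minimum zero. Set

$$N(s,a;z)=\mathbf 1\{s=z\}-\underline d(z)+(\mathbb Ph_z)(s,a)-h_z(s).\tag{4}$$

**Lemma 1.** *The matrix $N$ is nonnegative and has the following properties.*

- **(N1)** *$(d^\pi)^\top(I-N^\pi)=\underline d^\top$ for every $\pi$.*
- **(N2)** *For each $z$, there is a policy $\sigma_z$ with $N^{\sigma_z}e_z=0$.*

Property (N1) resembles (3), but the rows of $N$ need not have equal sums. One rescaling corrects this for all policies at once.

**Lemma 2.** *Let $N$ be any nonnegative matrix satisfying (N1) and (N2). There are a unique vector $w$ and a stochastic matrix $F$ such that*

$$(E-N)w=\mathbf 1,\qquad E-\mathbb P=(E-N)(I-F).\tag{5}$$

*Moreover, $w\ge\mathbf 1$, $H^*=\|w\|_\infty$, and Theorem 1(b) holds.*

The next lemma expresses $w$ through the avoidance problems.

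**Lemma 3.** *For the matrix (4), we have $\alpha w=\mathbf 1+Fh-h$. Also, $w(s)\le K_z(s)$ for all $s$ and $z$.*

The second statement shows that $H^*$ never exceeds the hitting-time horizon of Akian and Gaubert. The first gives

$$H^*\le\frac{1+\bar h}{\alpha}.\tag{6}$$

#### 3.1.2 A dimension-free bound on the horizon

Inequality (2) gives $h_z\le\tau$ for each $z$, and so $\bar h\le|\mathcal S|\tau$. We cannot improve this by adding the Bellman equations before applying (2), because each $h_z$ belongs to a different policy $\sigma_z$. Instead, we follow all the $h_z$ along one trajectory of one arbitrary policy.

Let $L=9\tau$. Let $T$ be geometric on $\{0,1,\dots\}$ with mean $L$, independent of the trajectory. Define

$$B_z=\{s:h_z(s)\le4L\,\underline d(z)\}.$$

**Lemma 4.** *For every $z$, every policy and every initial state, the trajectory visits $B_z$ by time $T$ with probability at least $5/8$.*

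The reason is that $\sigma_z$, started at a minimizer of $h_z$, stays in $B_z$ for a long time. If another policy could stay outside $B_z$ for a long time, gluing the two would give a slowly mixing policy.

The second ingredient says that the vector $(h_z(s))_z$ cannot exceed one fixed vector by much in total.

**Lemma 5.** *Fix a policy $\pi$ and a state $x$, and put $b(z)=\mathbb E^\pi_x[h_z(s_T)]$. Then*

$$\sum_z\big(h_z(s)-b(z)\big)_+\le L+\frac{\bar h}{8}\qquad\forall s\in\mathcal S.$$

After adding the visits to $z$, the process $h_z(s_j)$ is a submartingale. By Lemma 4, it is likely to fall to the level $4L\,\underline d(z)$. By Lemma 5, there is little room for a compensating rise. Optional stopping then bounds the starting values.

**Lemma 6.** $\bar h\le108\,\tau$.

Since $\tau\ge\frac12$, Lemma 6 and (6) give $H^*\le110\,\tau/\alpha$. Conversely, (3) implies $\underline d\ge(1-\gamma)\mu$, so $\alpha\ge1-\gamma$. Together with Table 1, this proves Theorem 1(a).

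### 3.2 Convergence of policy gradient

Projected policy gradient, natural policy gradient and policy iteration depend on the MDP only through $d^\pi$ and $A^\pi$. By Theorem 1(b), each of them produces the same iterates on the average reward problem as on the normalized discounted problem. The representation is used only in the analysis and never has to be computed.

**Theorem 2.** *Suppose Assumption 1 holds, and let $H\ge\max(H^*,2)$. In particular, one may take $H=110\,\tau/\alpha$.*

**(a)** *Projected policy gradient, $\pi_{k+1}=\mathbf{Proj}_\Pi[\pi_k+\eta_k\nabla\rho^{\pi_k}]$, with any constant step size $\eta>0$ satisfies*

$$\rho^*-\rho^{\pi_k}\le\frac{2H}{k+2H}\max\Big(1,\frac{2}{\eta\, d_{\min}}\Big).$$

*If instead $\eta_k\ge2^{k+1}/d_{\min}$, then $\rho^*-\rho^{\pi_k}\le(1-\frac1{2H})^k$.*

**(b)** *Natural policy gradient, $\pi_{k+1}(a|s)\propto\pi_k(a|s)e^{\eta A^{\pi_k}(s,a)}$, started from the uniform policy satisfies*

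$$\rho^*-\rho^{\pi_k}\le\frac{1}{k+1}\Big(H+\frac{\log|\mathcal A|}{\eta}\Big).$$

**(c)** *Howard's policy iteration satisfies $\rho^*-\rho^{\pi_k}\le(1-1/H)^k$, and it terminates within $|\mathcal S|(|\mathcal A|-1)\lceil H\log H\rceil$ iterations. If the states are divided between a maximizer and a minimizer, strategy iteration solves the resulting mean-payoff game in $O(|\mathcal S||\mathcal A|H\log(|\mathcal S|H))$ iterations.*

For comparison, the finite-time rate of Arda and Eryilmaz (2026) for mirror descent is $(1-1/\bar\chi)^k$. Here $\bar\chi$ bounds the mismatch along the run and can equal $C_{PL}$. Neither bound dominates the other. The quantity $\tau/\alpha$ is at most $\tau C_{PL}$, and it can stay bounded while $C_{PL}$ diverges (Section 4).

### 3.3 Extension to Discounted Reward MDPs

Let $d^\pi_{\mu,\gamma}$ be the normalized occupancy measure of a discounted MDP $(\mathbb P,\gamma,\mu)$ with $0<\gamma<1$. Put $\alpha_{\mu,\gamma}=\sum_s\min_\pi d^\pi_{\mu,\gamma}(s)$.

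**Corollary 1.** *If $\mathbb P$ satisfies Assumption 1, there is a discounted MDP with the same occupancy measures and advantage functions, and with horizon at most $220\,\tau/\alpha_{\mu,\gamma}$. This bound tends to $220\,\tau/\alpha$ as $\gamma\to1$.*

The divergence of the horizon in the vanishing discount limit is therefore caused by holding the kernel fixed.

## 4 Examples

**A family where the bound is attained.** Let $\mathcal S=\{0,1,2,3\}$ and $\mathcal A=\{1,2,3\}$. Let $u_a$ be uniform on $\{1,2,3\}\setminus\{a\}$. Put $\theta_0=1$ and $\theta_1=\theta_2=\theta_3=\theta$, and define

$$\mathbb P(z|s,a)=(1-\theta_s)\mathbf 1\{z=s\}+\theta_s\Big[(1-\beta)u_a(z)+\frac\beta4\Big].\tag{7}$$

The parameter $\theta$ sets the speed of mixing, and $\beta$ limits how well a state can be avoided. Appendix D shows that

$$H^*=1+\frac{1-\beta}{\theta\beta},$$

and deduces Theorem 1(c).

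**Minorization in several steps.** Suppose that $(\mathbb P^\pi)^m\ge\beta\mathbf 1\nu^\top$ for every $\pi$ and some fixed distribution $\nu$. Then $\alpha\ge\beta$, and $\tau\le m/\beta$ by Appendix B.1. Hence $H^*\le110\,m/\beta^2$. For finite MDPs, this extends the reduction of Gubenko and Štatland beyond $m=1$, with no dependence on $\nu$.

For a concrete case, take $\mathcal S=\{1,\dots,n\}^2$ and $\mathcal A=\{1,\dots,n\}$, with $n\ge2$. From $(x,y)$, action $a$ leads to $(y,y')$ or to $(a,y')$ with equal probability, where $y'$ is a fresh uniform sample.

Every two-step transition has probability at least $1/(2n^2)$, so $H^*\le880$ for all $n$. The constant policy $a$ has stationary distribution $(1+n\mathbf 1\{x=a\})/(2n^2)$, so $\underline d\equiv1/(2n^2)$. The earlier parameters all degenerate:

- There is no one-step minorization.
- Every state has worst-case return time $2|\mathcal S|$.
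- For the reward $\mathbf 1\{x=1\}$, we have $C_{PL}=n+1$.

# Appendix

## A Construction of the Discounted MDP

### A.1 Proof of Lemma 1

Every policy reaches $z$ almost surely. The Bellman equation for transient total reward problems (Puterman, 1994) therefore gives

$$K_z(s)=1+\max_a(\mathbb Pk_z)(s,a).$$

By Kac's formula, $\underline d(z)=1/K_z(z)>0$. Hence

$$\underline d(z)(K_z-k_z)=e_z.\tag{8}$$

Substituting the definition of $h_z$ into (4) gives

$$\min_aN(s,a;z)=\mathbf 1\{s=z\}+\underline d(z)\Big(k_z(s)-1-\max_a(\mathbb Pk_z)(s,a)\Big)=0.$$

So $N\ge0$, and choosing a minimizing action in each state defines a policy $\sigma_z$ satisfying (N2).

Let $Y$ be the square matrix with columns $h_z$. Then (4) reads

$$E-N=(E-\mathbb P)Y+\mathbf 1\underline d^\top.\tag{9}$$

Averaging under $\pi$ and multiplying on the left by $(d^\pi)^\top$ gives (N1). ∎

### A.2 Proof of Lemma 2

**Step 1: Invertibility.** By (N1), $(d^\pi)^\top N^\pi<(d^\pi)^\top$ in every coordinate. Since $d^\pi>0$ and $N^\pi\ge0$, the spectral radius of $N^\pi$ is less than one. Thus

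$$(I-N^\pi)^{-1}=\sum_{j\ge0}(N^\pi)^j\ge I$$

entrywise. In particular, $E-N$ has linearly independent columns.

**Step 2: A basis.** Let $\mathcal W$ be the space of vectors $u\in\mathbb R^{\mathcal S\times\mathcal A}$ for which $(d^\pi)^\top u^\pi$ does not depend on $\pi$.

Take $u\in\mathcal W$ as the reward and fix a policy $\pi$. Let $\pi'$ play $a$ at $s$ and agree with $\pi$ elsewhere. Then (1) gives $d^{\pi'}(s)A^\pi(s,a)=0$. So $A^\pi=0$, which means that

$$u=\rho^\pi\mathbf 1+(E-\mathbb P)v^\pi_\phi.$$

Because $(E-\mathbb P)\mathbf 1=0$, it follows that $\dim\mathcal W\le|\mathcal S|$. The columns of $E-N$ lie in $\mathcal W$ by (N1), so they form a basis.

Since $\mathbf 1\in\mathcal W$, there is a unique $w$ with $(E-N)w=\mathbf 1$. Step 1 gives $w=(I-N^\pi)^{-1}\mathbf 1\ge\mathbf 1$, and (N1) gives $\underline d^\top w=1$.

**Step 3: Factorization.** Suppose that $X\ge0$ and that the columns of $E-X$ lie in $\mathcal W$. By Step 2, there is a square matrix $F_X$ with

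$$E-X=(E-N)(I-F_X).\tag{10}$$

Average under $\sigma_z$, apply both sides to $e_z$, and use (N2). This gives

$$F_Xe_z=(I-N^{\sigma_z})^{-1}X^{\sigma_z}e_z\ge0.$$

Hence $F_X\ge0$. The choice $X=\mathbb P$ is allowed by stationarity, and we put $F=F_{\mathbb P}$. Multiplying (10) by $\mathbf 1$ gives $(I-F)\mathbf 1=0$, so $F$ is stochastic. This proves (5).

**Step 4: Lower bound.** Consider any representation. By (3), the columns of $E-\gamma\widetilde{\mathbb P}$ lie in $\mathcal W$. Apply (10) with $X=\gamma\widetilde{\mathbb P}$ and multiply by $\mathbf 1$. Since $E-N$ is injective,

$$(1-\gamma)w=(I-F_X)\mathbf 1\le\mathbf 1.$$

Thus $H^*\ge\|w\|_\infty$.

**Step 5: Construction.** Let $H\ge\|w\|_\infty$, and set

$$\gamma=1-\frac1H,\qquad D=\frac{\mathrm{diag}(w)}{H},\qquad\mu(s)=\underline d(s)w(s).$$

By Step 2, $\mu$ is a positive probability vector. The matrix

$$E-(E-N)D=E(I-D)+ND$$

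is nonnegative, and its row sums equal $\gamma$. It therefore equals $\gamma\widetilde{\mathbb P}$ for some kernel $\widetilde{\mathbb P}$. By (N1),

$$(d^\pi)^\top(I-\gamma\widetilde{\mathbb P}^\pi)=\underline d^\top D=(1-\gamma)\mu^\top.$$

This is (3), so $H^*=\|w\|_\infty$.

**Step 6: Values and advantages.** Put $\Lambda=D^{-1}(I-F)$. By (5), $(E-\gamma\widetilde{\mathbb P})\Lambda=E-\mathbb P$. For $V=\Lambda v^\pi_\phi+H\rho^\pi\mathbf 1$, we obtain

$$r-(E-\gamma\widetilde{\mathbb P})V=r-(E-\mathbb P)v^\pi_\phi-\rho^\pi\mathbf 1=A^\pi.$$

Averaging under $\pi$ shows that $V=\widetilde V^\pi$. The same display then says that $\widetilde A^\pi=A^\pi$. ∎

### A.3 Proof of Lemma 3

Substitute (5) into (9) and cancel the injective factor $E-N$:

$$I=(I-F)Y+w\,\underline d^\top.$$

Applying this to $\mathbf 1$ gives $\alpha w=\mathbf 1+Fh-h$. Applying it to $e_z$ gives

$$\underline d(z)\,w=e_z+\underline d(z)(k_z-Fk_z).$$

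By (8), $w=K_z-Fk_z\le K_z$. ∎

## B The Dimension-Free Bound

### B.1 Relations between the constants

Since $\mathrm{sp}(g-\mathbb P^\pi g)\le2\,\mathrm{sp}(g)$, we have $\tau\ge\frac12$.

Let $M=(I-\Phi\mathbb P^\pi)^{-1}$, so that $M\mathbf 1=\mathbf 1$. Given $g$, shift $g-\mathbb P^\pi g$ by a constant to obtain a vector $f$ with $\|f\|_\infty=\frac12\mathrm{sp}(g-\mathbb P^\pi g)$. The vectors $(I-\Phi\mathbb P^\pi)g$ and $f$ differ by a constant, and hence so do $g$ and $Mf$. Thus $\mathrm{sp}(g)\le2C_m\|f\|_\infty$, which gives $\tau\le C_m$.

Next, suppose that every $(\mathbb P^\pi)^m$ contracts the span by the factor $1-\beta$. Then

$$\beta\,\mathrm{sp}(g)\le\mathrm{sp}\big(g-(\mathbb P^\pi)^mg\big)\le m\,\mathrm{sp}(g-\mathbb P^\pi g),$$

so $\tau\le m/\beta$. If every policy is within total variation $\frac14$ of stationarity after $t_{\rm mix}$ steps from every state, we may take $m=t_{\rm mix}$ and $\beta=\frac12$.

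Finally, summing $d^{\pi^*}(s)\le C_{PL}\,\underline d(s)$ over $s$ gives $1\le C_{PL}\,\alpha$.

### B.2 Proof of Lemma 4

The transition matrix from $s_0$ to $s_T$ is

$$R^\pi=\frac1{1+L}\sum_{j\ge0}\Big(\frac L{1+L}\Big)^j(\mathbb P^\pi)^j.$$

It satisfies $L(I-\mathbb P^\pi)R^\pi=I-R^\pi$. By (2),

$$\mathrm{sp}(R^\pi g)\le\frac\tau L\,\mathrm{sp}(g-R^\pi g)\le\frac19\big(\mathrm{sp}(g)+\mathrm{sp}(R^\pi g)\big).$$

Therefore

$$\mathrm{sp}(R^\pi g)\le\tfrac18\,\mathrm{sp}(g)\qquad\forall g,\ \pi.\tag{11}$$

Fix $z$ and $\pi$. Let $\pi'\in\Pi$ agree with $\sigma_z$ on $B_z$ and with $\pi$ elsewhere. By (4) and (N2),

$$(\mathbb P^{\pi'}h_z)(s)\le h_z(s)+\underline d(z)\qquad\forall s\in B_z.$$

Start $\pi'$ at a state $y$ with $h_z(y)=0$, and let $\zeta$ be the first exit time from $B_z$. Conditioning on $T$ and applying optional stopping gives

$$\mathbb E^{\pi'}_y[h_z(s_{T\wedge\zeta})]\le L\,\underline d(z).$$

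On the event $\{\zeta\le T\}$, the stopped value exceeds $4L\,\underline d(z)$. Since $h_z\ge0$, this event has probability at most $\frac14$. Hence $(R^{\pi'}\mathbf 1_{B_z})(y)\ge\frac34$.

Applying (11) to $\pi'$ gives $(R^{\pi'}\mathbf 1_{B_z})(x)\ge\frac58$ for every state $x$. So from every state, $\pi'$ visits $B_z$ by time $T$ with probability at least $\frac58$. The policies $\pi$ and $\pi'$ agree until the first visit to $B_z$, so the same holds for $\pi$. ∎

### B.3 Proof of Lemma 5

Since $N\ge0$, equation (4) gives $h_z\le e_z+\mathbb P^\pi h_z$. Thus

$$h_z(s_j)+\sum_{i<j}\mathbf 1\{s_i=z\}$$

is a submartingale under $\pi$. Also, $\Pr(T>i)=L\Pr(T=i)$, so the expected number of visits to $z$ strictly before $T$, starting from $s$, is $L\,R^\pi(s,z)$.

For any stopping time $\xi$, conditioning on $T$ and applying optional stopping now gives

$$h_z(s)\le L\,R^\pi(s,z)+\mathbb E^\pi_s[h_z(s_{T\wedge\xi})].\tag{12}$$

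Fix $s$. Let $U=\{z:h_z(s)>b(z)\}$ and $g=\sum_{z\in U}h_z$. Then $0\le g\le\bar h$. Sum (12) over $z\in U$ with $\xi=\infty$, and use (11):

$$\sum_{z\in U}\big(h_z(s)-b(z)\big)\le L+(R^\pi g)(s)-(R^\pi g)(x)\le L+\frac{\bar h}8.\qquad∎$$

### B.4 Proof of Lemma 6

Choose $x$ with $h(x)=\bar h$, fix any policy $\pi$, and define $b$ as in Lemma 5. Then $b\ge0$ and $\sum_zb(z)=\mathbb E^\pi_x[h(s_T)]\le\bar h$.

Apply (12) at $x$ with $\xi_z=\min\{j\ge0:s_j\in B_z\}$. There are two cases.

- If $\xi_z\le T$, the stopped value is at most $4L\,\underline d(z)$.
- If $\xi_z>T$, the stopped value is at most $b(z)+(h_z(s_T)-b(z))_+$. By Lemma 4, this case has probability at most $\frac38$.

Therefore

$$h_z(x)\le L\,R^\pi(x,z)+4L\,\underline d(z)+\tfrac38\,b(z)+\mathbb E^\pi_x\big[(h_z(s_T)-b(z))_+\big].$$

The random state $s_T$ in the last term is the same for all $z$. We can therefore sum over $z$ and apply Lemma 5 inside the expectation:

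$$\bar h\le L+4L\alpha+\tfrac38\bar h+L+\tfrac18\bar h\le6L+\tfrac12\bar h.$$

Hence $\bar h\le12L=108\,\tau$. ∎

### B.5 Unichain MDPs

Suppose only that each policy has a single recurrent class. Then $I-\Phi\mathbb P^\pi$ is still invertible. Indeed, $g=\Phi\mathbb P^\pi g$ makes $g-\mathbb P^\pi g$ constant. Averaging under $d^\pi$ shows that this constant is zero, so $g$ is constant, and then $g=0$. By compactness, $\tau\le C_m<\infty$.

The proof that $H^*\ge1/\alpha$ is unchanged. For the upper bound, assume $\alpha>0$ and put

$$\mathbb P_\varepsilon=(1-\varepsilon)\mathbb P+\varepsilon\mathbf 1\mathbf 1^\top/|\mathcal S|.$$

This kernel satisfies Assumption 1. For small $\varepsilon$, inequality (2) gives $\tau_\varepsilon\le\tau/(1-\varepsilon\tau)$. The unique stationary distribution is jointly continuous in $(\varepsilon,\pi)$, including at $\varepsilon=0$, so $\alpha_\varepsilon\to\alpha$.

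Take representations of $\mathbb P_\varepsilon$ with horizons at most $110\,\tau_\varepsilon/\alpha_\varepsilon$, and pass to a convergent subsequence as $\varepsilon\to0$. The discount factors stay bounded away from one, so (3) holds in the limit. The limiting horizon is at most $110\,\tau/\alpha$. ∎

## C Convergence Bounds and Discounted Reward MDPs

### C.1 Proof of Theorem 2

Use the representation of Theorem 1(b). Since $\widetilde A^\pi=A^\pi$,

$$(I-\gamma\widetilde{\mathbb P}^{\pi'})(\widetilde V^{\pi'}-\widetilde V^\pi)=(A^\pi)^{\pi'}.\tag{13}$$

Put $f_k=(A^{\pi_k})^{\pi_{k+1}}$. At each state, all three methods maximize the expected advantage minus a nonnegative penalty that vanishes at $\pi_k$. Hence $f_k\ge0$. Using (13) and $0\le\widetilde V^\pi\le H$, we obtain

$$\widetilde V^{\pi_{k+1}}\ge\widetilde V^{\pi_k}+f_k,\qquad\sum_{k\ge0}f_k(s)\le H\quad\forall s.\tag{14}$$

Let $U_k=\widetilde V^{\pi^*}-\widetilde V^{\pi_k}$ and $\epsilon_k=\max_sU_k(s)/H$. Then

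$$\rho^*-\rho^{\pi_k}=\mu^\top U_k/H\le\epsilon_k\le1.$$

**(a)** By the policy gradient theorem, $\pi_{k+1}(\cdot|s)$ maximizes

$$\langle p,A^{\pi_k}(s,\cdot)\rangle-\frac{\|p-\pi_k(\cdot|s)\|_2^2}{2\eta_kd^{\pi_k}(s)}$$

over the simplex. Compare it with $p=(1-\lambda)\pi_k(\cdot|s)+\lambda\pi^*(\cdot|s)$ for $\lambda\in[0,1]$. The simplex has squared diameter at most $2$, so

$$f_k\ge\lambda(A^{\pi_k})^{\pi^*}-\frac{\lambda^2}{\eta_kd_{\min}}\mathbf 1.$$

By (13), $(A^{\pi_k})^{\pi^*}=(I-\gamma\widetilde{\mathbb P}^{\pi^*})U_k$. Combining this with (14) gives

$$\epsilon_{k+1}\le\Big(1-\frac\lambda H\Big)\epsilon_k+\frac{\lambda^2}{H\eta_kd_{\min}}.\tag{15}$$

For a constant step size, put $j=k+2H$ and $B=2H\max(1,2/(\eta d_{\min}))$. The bound $\epsilon_k\le B/j$ holds at $k=0$. If it holds at $k$, then (15) with $\lambda=2H/j$ gives

$$\epsilon_{k+1}\le\frac{B(j-2)}{j^2}+\frac B{j^2}\le\frac B{j+1}.$$

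For the increasing step sizes, put $q=1-\frac1{2H}\ge\frac12$ and take $\lambda=1$. If $\epsilon_k\le q^k$, then

$$\epsilon_{k+1}\le\Big(1-\frac1H\Big)q^k+\frac{q^k}{2H}=q^{k+1}.$$

**(b)** Put $D_k(s)=\mathrm{KL}(\pi^*(\cdot|s)\,\|\,\pi_k(\cdot|s))$. Taking logarithms in the update gives

$$\eta\big[(A^{\pi_k})^{\pi^*}(s)-f_k(s)\big]=D_k(s)-D_{k+1}(s)-\mathrm{KL}(\pi_{k+1}(\cdot|s)\,\|\,\pi_k(\cdot|s)).$$

Average under $d^{\pi^*}$ and sum over the iterations. By (1) and (14),

$$\sum_{i=0}^k(\rho^*-\rho^{\pi_i})\le H+\frac{\log|\mathcal A|}\eta.$$

The summands are nonincreasing by (1), which proves the claim.

**(c)** For a greedy update, $f_k\ge(A^{\pi_k})^{\pi^*}$. So (15) holds with $\lambda=1$ and no error term.

For termination, we use two published results. In a discounted MDP with $n$ states, $m$ state-action pairs and horizon $H$, Howard's method takes at most $(m-n)\lceil H\log H\rceil$ iterations (Scherrer, 2016, Theorem 3). In a discounted turn-based game, strategy iteration takes $O(mH\log(nH))$ iterations (Hansen et al., 2013).

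It remains to check that the runs coincide. Greedy steps depend only on the advantages, which are equal in the two models. In a game, a pair of stationary strategies is a policy. In both models, the minimizer plays a best response exactly when all advantages at the minimizer's states are nonnegative. For the average reward, this follows from (1) and $d^\pi>0$. Thus best responses coincide too, and every average reward run is a run on the representation. ∎

### C.2 Proof of Corollary 1

The kernel $\mathbb P'=\gamma\mathbb P+(1-\gamma)\mathbf 1\mu^\top$ satisfies Assumption 1, and its stationary distributions are the $d^\pi_{\mu,\gamma}$. The discounted value function $V^\pi$ of $\mathbb P$ solves the average reward Bellman equation of $\mathbb P'$ with gain $(1-\gamma)\mu^\top V^\pi$. So the two models have the same advantage functions.

For every $g$, we have $(1-\gamma)\,\mathrm{sp}(g)\le\mathrm{sp}(g-\gamma\mathbb P^\pi g)$. Therefore

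$$\mathrm{sp}(g-\mathbb P^\pi g)\le\mathrm{sp}(g-\gamma\mathbb P^\pi g)+(1-\gamma)\,\mathrm{sp}(g)\le2\,\mathrm{sp}\big(g-(\mathbb P')^\pi g\big).$$

The mixing constant of $\mathbb P'$ is thus at most $2\tau$, and Theorem 1 gives the bound. Continuity of the stationary distribution and compactness of $\Pi$ give $\alpha_{\mu,\gamma}\to\alpha$ as $\gamma\to1$. ∎

## D Proof of Theorem 1(c)

Consider the kernel (7).

**Stationary distributions.** Put $J=\sum_s\theta_sd^\pi(s)$. The balance equations are

$$\theta_zd^\pi(z)=\frac{\beta J}4+(1-\beta)\sum_{s,a}d^\pi(s)\pi(a|s)\,\theta_s\,u_a(z).\tag{16}$$

At $z=0$, they give $d^\pi(0)=\beta J/4$. Since $J=\theta+(1-\theta)d^\pi(0)$, the number

$$J=\frac{4\theta}{4-(1-\theta)\beta}$$

does not depend on $\pi$.

Because $0\le u_a(z)\le\frac12$, equation (16) gives $\beta J/4\le\theta_zd^\pi(z)\le J/2$. The lower bound is attained by always playing $z$, or by any policy if $z=0$. Hence

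$$\underline d(z)=\frac{\beta J}{4\theta_z},\qquad C_{PL}\le\frac2\beta,\qquad\alpha=\frac{\beta(3+\theta)}{4-(1-\theta)\beta}\le\beta.$$

**Mixing.** Any two of the distributions $u_a$ share mass at least $\frac12$, so any two rows of $\mathbb P$ share mass at least $\theta/2$. By convexity of total variation, the same holds for the rows of every $\mathbb P^\pi$. Thus $\Phi\mathbb P^\pi$ contracts the span by the factor $1-\theta/2$. A vector with mean zero has supremum norm at most its span, so

$$C_m\le\max_\pi\sum_{j\ge0}\|(\Phi\mathbb P^\pi)^j\|_\infty\le2\sum_{j\ge0}(1-\theta/2)^j=\frac4\theta.$$

For the policy that always plays $3$, the vector $g=e_1-e_2$ satisfies $g-\mathbb P^\pi g=\theta g$. Hence $\tau\ge1/\theta$.

**The horizon.** Define

$$N(s,a;z)=(1-\beta)\,\frac{\theta_s}{\theta_z}\,u_a(z).$$

This matrix is nonnegative, and it satisfies (N1) by (16). It satisfies (N2) because $u_z(z)=0$ for $z\ne0$ and $u_a(0)=0$ for every $a$. Direct substitution shows that $(E-N)w=\mathbf 1$ is solved by

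$$w(1)=w(2)=w(3)=\frac1\beta,\qquad w(0)=1+\frac{1-\beta}{\theta\beta}.$$

By Lemma 2,

$$H^*=w(0)\ge\frac1{2\theta\beta}\ge\frac{C_mC_{PL}}{16}.\qquad∎$$
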